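\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}
\usepackage[a4paper,margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bf How many higher order statistics are needed for the parameters of a definable Weibull or log-Weibull type tail\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction.}

A parametric tail is usually fitted to the $k$ largest of $n$ observations, because its formula is not trusted in the body of the distribution. In the Gumbel domain such formulas contain several parameters. Typical examples are the Weibull type and log-Weibull type densities
\begin{equation}\label{ex}
f_W(x)=Cx^{b}\exp(-cx^{\beta}),\qquad f_{LW}(x)=C\exp(-c(\ln x)^{\beta}).
\end{equation}
The standard tool for choosing between such models is the ratio of maximized likelihoods (RML), see Dumonceaux and Antle (1973), Gupta and Kundu (2003) and Dey and Kundu (2012). These works use the whole sample or a fixed fraction of it.

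For $k=o(n)$, Rodionov (2016) studied the conditional likelihood ratio of close hypotheses in a family $\exp(-S(x,\gamma))$ with a scalar parameter $\gamma$. Local likelihood theory for extremes is also developed in Janssen and Marohn (1994) and, with a tail index as the target, in Drees (2001) and Beirlant et al.\ (2006). Rodionov (2022, 2023) constructed consistent tests for classes of tails separated by a known distribution. These results do not say which parameters of a multi-parameter tail can be recovered from a given number of order statistics, nor how the RML statistic behaves when only some of them can.

We answer both questions in a neighbourhood of almost every parameter value. The family may have any number $d$ of parameters. We assume that it is of Weibull type after an increasing transformation of the data, that its scores are bounded above and below by powers of $S$, and that $S$ is definable in an o-minimal structure. The last assumption holds for formulas built from arithmetic operations, powers, exponentials and logarithms. Put $L=\ln(n/k)$, and let $k\to\infty$ and $L\to\infty$. We construct local coordinates $\theta_1,\dots,\theta_d$, free of $n$ and $k$, and explicit thresholds $K_1\ll\dots\ll K_d$ with the following properties.
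\begin{itemize}
\item The first $r$ coordinates have a consistent estimator on the neighbourhood if and only if $k/K_r\to\infty$ throughout it. Maximum likelihood is then consistent. For $r=d$ it is also asymptotically normal, and efficient for the last coordinate.
\item For $K_r\ll k\ll K_{r+1}$ nothing but functions of $\theta_1,\dots,\theta_r$ can be estimated, up to null sets. In this range Wilks' theorem holds with $r$ degrees of freedom in place of $d$.
\item In every such family, each further parameter multiplies the threshold by more than $(L\ln L)^2$. For $d\ge3$ and $k=O((L\ln L)^{2d-4})$, every estimator of $\gamma$ is inconsistent almost everywhere. This bound is attained up to a power of $\ln\ln L$.
\end{itemize}
Thus at most two parameters can be recovered in the range $k\sim L^{\varepsilon}$, $\varepsilon<2$, of Theorem 1 in Rodionov (2016). All four parameters of $f_W$ can be recovered exactly when $k/(L^6\ln^2L)\to\infty$.

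Two ideas behind the proofs come from other areas. In local likelihood a parametric model is seen through its Taylor coefficients at one point, see Hjort and Jones (1996). Widely separated information eigenvalues caused by a Vandermonde structure are known from ``sloppy'' models, see Waterfall et al.\ (2006). Eigenvalues alone do not decide our problem, since the indistinguishable parameters fill curved surfaces which move with $n$ and do not shrink. We control these surfaces by o-minimality, which replaces the conditions on limits of ratios of derivatives in Rodionov (2016).

\section{Main results.}

An increasing transformation of the data does not change the problem. We pass to $Y=\ln X$ for Weibull type tails and to $Y=\ln\ln X$ for log-Weibull type tails (only large $X$ matter). Let $Y_1,\dots,Y_n$ be independent with distribution function $F_\gamma$, where $\gamma$ belongs to an open set $\Gamma\subset\mathbb R^d$. Suppose that $F_\gamma$ has the density
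\[
f(y,\gamma)=\exp(-S(y,\gamma)),\qquad y>y_0(\gamma),
\]
with $y_0$ locally bounded. Below $y_0(\gamma)$ the distribution is arbitrary, but measurable in $\gamma$. We know $n$ and observe $Y_{(n-k)}\le\dots\le Y_{(n)}$. Throughout, $k=k_n\to\infty$ and $L=\ln(n/k)\to\infty$. With probability tending to one the likelihood is proportional to
\[
\mathcal L_n(\gamma)=F_\gamma(Y_{(n-k)})^{n-k-1}\prod_{i=0}^{k}f(Y_{(n-i)},\gamma).
\]
Primes on functions denote derivatives in $y$, and $\nabla$ is the gradient in $\gamma$. The regularity conditions are as follows.
\begin{enumerate}
\item[\bf A1] The function $S$ is infinitely differentiable. Both $S$ and $\Gamma$ are definable in an o-minimal expansion of the real field with exponentiation.
\item[\bf A2] For every $\gamma$, $y^{-1}\ln S(y,\gamma)\to\tau(\gamma)\in(0,\infty)$ as $y\to\infty$.
\item[\bf A3] For every $\gamma$ and every nonzero $\nu\in\mathbb R^d$, the ratio $\ln|\nu\cdot\nabla S(y,\gamma)|/\ln S(y,\gamma)$ has a finite limit as $y\to\infty$.
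\end{enumerate}
No uniformity in $\gamma$ is assumed. By van den Dries et al.\ (1994), the definability in A1 holds for any formula composed of arithmetic operations, $\exp$, $\ln$ and analytic functions restricted to compact boxes. Our results are local in $\gamma$, so analytic normalizing constants, such as the gamma function, are allowed.

Call $C^1$ coordinates $\theta=(\theta_1,\dots,\theta_d)$ on an open subset of $\Gamma$ \emph{canonical} if at each of its points the scores $\psi_j=\partial S/\partial\theta_j$ satisfy
\[
\psi_{j+1}(y)/\psi_j(y)\to0\quad\text{as }y\to\infty,\qquad j=1,\dots,d-1.
\]
Let $p_j=\lim\ln|\psi_j|/\ln S$. Let $W_j(y)$ be the Wronskian of $\psi_1,\dots,\psi_j$, and $W_0=1$. Let $a_n=a_n(\gamma)$ be the largest root $y$ of $e^{-S}/S'=k/n$; it approximates the quantile of order $1-k/n$. The thresholds are
\begin{equation}\label{K}
K_j=K_{j,n}(\gamma)=\left(S'(a_n,\gamma)^{j-1}\,\frac{W_{j-1}(a_n)}{W_j(a_n)}\right)^2,\qquad j=1,\dots,d.
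\end{equation}
Conditions involving $K_0$ or $K_{d+1}$ are understood to be void.

\begin{theorem}
Assume A1--A3. Almost every point of $\Gamma$ has a neighbourhood $U$ with canonical coordinates $\theta$ such that, at every point of $U$,
\begin{equation}\label{gap}
K_j=L^{2(j-1-p_j)+o(1)},\qquad \liminf_{n\to\infty}K_1(L\ln L)^2>0,\qquad \frac{K_{j+1}}{K_j\,(L\ln L)^2}\to\infty .
\end{equation}
Moreover, $U$ and $\theta$ can be chosen independently of $k_n$ so that Theorems 2 and 3 hold. If the original coordinates are canonical, one may take $\theta=\gamma$.
\end{theorem}

Let $V\subset U$ be any open box in the coordinates $\theta$. Write $\theta^r=(\theta_1,\dots,\theta_r)$. Let $\hat\gamma_n$ maximize $\ln\mathcal L_n$ over $V$ up to $o_P(1)$.

\begin{theorem}
Assume A1--A3, and let $U$ be as in Theorem 1.

(i) For $1\le r\le d$ the following are equivalent:
\begin{enumerate}
\item[(a)] some estimator of $\theta^r$ is consistent at almost every point of $V$;
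\item[(b)] $k/K_r\to\infty$ at every point of $V$;
\item[(c)] $\theta^r(\hat\gamma_n)$ is consistent at every point of $V$.
\end{enumerate}

(ii) Let $0\le r<d$. Suppose that along some subsequence $k/K_{r+1}$ is bounded at every point of $V$. If a measurable real function $g$ has an estimator which is consistent on a measurable set $A\subset V$, then $g$ coincides almost everywhere on $A$ with a function of $\theta^r$.

(iii) Suppose that $k/K_d\to\infty$ at every point of $V$. Fix $\gamma\in V$ and put $\varrho_n=\sqrt{k/K_{d,n}(\gamma)}$. Then under $\gamma$
\[
\varrho_n\,(\theta(\hat\gamma_n)-\theta(\gamma))\xrightarrow{d}(0,\dots,0,Z),\qquad Z\sim\mathcal N(0,1).
\]
For every estimator $T_n$ and every $x>0$,
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|\gamma'-\gamma|\le M/\varrho_n}P_{\gamma'}\big(\varrho_n|T_n-\theta_d(\gamma')|>x\big)\ge P(|Z|>x).
\]
\end{theorem}

The next theorem concerns discrimination. Given two sets of parameters, the RML rule selects the one on which the supremum of $\mathcal L_n$ is larger.

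\begin{theorem}
Assume A1--A3, and let $U$ be as in Theorem 1.

(i) Let $\Gamma_0,\Gamma_1\subset V$ be disjoint compact sets. If $1\le r\le d$, $k/K_r\to\infty$ at every point of $V$ and $\theta^r(\Gamma_0)\cap\theta^r(\Gamma_1)=\varnothing$, then the error probability of the RML rule tends to zero uniformly on $\Gamma_0\cup\Gamma_1$. If $r$ and $k$ are as in Theorem 2(ii) and the images of the interiors of $\Gamma_0$ and $\Gamma_1$ under $\theta^r$ meet, then no rule is consistent at every point of $\Gamma_0\cup\Gamma_1$.

(ii) Let $0\le r\le d$, and suppose that $k/K_r\to\infty$ and $k/K_{r+1}\to0$ at every point of $V$. Let $B\subset V$ be a closed box with $\gamma$ in its interior. Then under $\gamma$
\[
2\ln\frac{\sup_{\gamma'\in B}\mathcal L_n(\gamma')}{\mathcal L_n(\gamma)}\xrightarrow{d}\chi^2_r .
\]
\end{theorem}

\begin{corollary}
Assume A1--A3 and $d\ge3$. If $\liminf k/(L\ln L)^{2d-4}<\infty$, then every estimator of $\gamma$ based on $Y_{(n-k)},\dots,Y_{(n)}$ is inconsistent at almost every point of $\Gamma$.
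\end{corollary}

By Lemma 2 below, the scores in (\ref{K}) may be replaced by their leading terms. This gives the following orders of the thresholds. In each row the listed parameters are canonical and $K_1\to0$.
\begin{center}
\begin{tabular}{lllll}
\hline
Family of $X$ & $\theta$ & $K_2$ & $K_3$ & $K_4$\\
\hline
normal or log-normal $(m,\sigma^2)$ & $\sigma,m$ & $L$ & &\\
gamma with rate $c$ and shape $b$ & $c,b$ & $L^2/\ln^2L$ & &\\
$1-F(x)=\exp(-c(x-m)^\beta)$ & $\beta,c,m$ & $\ln^2L$ & $L^{2+2/\beta}$ &\\
$f_{LW}$ in (\ref{ex}), $\beta>1$ & $\beta,c,C$ & $\ln^2L$ & $L^4$ &\\
$f_W$ in (\ref{ex}) & $\beta,c,b,C$ & $\ln^2L$ & $L^4/\ln^2L$ & $L^6\ln^2L$\\
\hline
\end{tabular}
\end{center}
For example, in the last row the scores are multiples of $ye^{\beta y}$, $e^{\beta y}$, $y$, $1$. Hence $W_1,\dots,W_4$ have the orders $ye^{\beta y}$, $e^{2\beta y}$, $ye^{2\beta y}$, $e^{2\beta y}$. For $k\sim L^\varepsilon$ the statistic of Theorem 3(ii) then has $2$, $3$ or $4$ degrees of freedom according as $0<\varepsilon<4$, $4\le\varepsilon\le6$ or $\varepsilon>6$.

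\begin{remark}\rm
Corollary 1 is nearly exact for every $d$. Take $S=\exp(y\sum_{j}\gamma_jz^{j-1})$ with $z=1/\ln y$ and $\gamma_1>0$. Then $\psi_j=ySz^{j-1}$, and $W_j$ is a constant multiple of $(yS)^j(z')^{j(j-1)/2}$. So $K_d$ has the order $(L\ln L)^{2d-4}(\ln\ln L)^{4d-4}$.
\end{remark}

\begin{remark}\rm
The positive statements are local: the likelihood is maximized over a subset of $U$. We do not describe the exceptional parameter values, nor the limit in Theorem 3(ii) when $k$ has the order of a threshold. Condition A3 excludes parameters whose effect is smaller than every power of $S$, such as an additive shift of a log-normal variable.
\end{remark}

The proofs are organized as follows. Lemma 1 turns pointwise limits into locally uniform ones. Lemmas 2 and 3 show that the derivatives $S,S',S'',\dots$ at a high level respond to the parameter in an almost diagonal way. Integrating the directions of this diagonal form gives the canonical coordinates and the nonlinear estimates of Lemma 4. Lemma 5 expands the likelihood ratio on $U$ in terms of these derivatives, for every intermediate sequence $k_n$.

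\section{Auxiliary lemmas}

We use the following facts on o-minimal structures, see van den Dries (1998, Chapters 3, 4 and 7). Derivatives, limits and infima of definable functions are definable. A definable function of one variable is eventually monotone, so it has a limit in $[-\infty,\infty]$. The domain of a definable function splits into finitely many $C^2$ cells on which the function is $C^2$ and has constant sign. A definable set without interior points has a null closure.

\begin{lemma}
Let $\varphi(t,\gamma)$ be definable, and defined for each $\gamma\in\Gamma$ at all large $t$. Almost every point of $\Gamma$ has a neighbourhood $U_0$ such that $\varphi$ is $C^2$ and has constant sign (possibly zero) on some $(t_0,\infty)\times U_0$. If $\varphi(t,\gamma)$ has a finite limit as $t\to\infty$ for every $\gamma$, then $U_0$ can be chosen so that the convergence holds in $C^1(U_0)$.
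\end{lemma}
\textbf{Proof.} Take a cell decomposition of $\Gamma\times\mathbb R$ adapted to $\varphi$, with $t$ as the last coordinate. The non-open cells of $\Gamma$ are null. The highest cell over an open one has the form $\{t>t(\gamma)\}$ with $t(\cdot)$ continuous or equal to $-\infty$. This proves the first claim.

For the second, let $t(\gamma,\epsilon)$ be the infimum of those $t\ge0$ beyond which $\varphi(\cdot,\gamma)$ is defined and within $\epsilon$ of its limit. Split $\Gamma\times(0,1)$ into cells on which this function is continuous. The lowest cell over an open cell of $\Gamma$ is $\{0<\epsilon<\epsilon(\gamma)\}$ with $\epsilon(\cdot)$ continuous. On a compact subset of that open cell, $t(\cdot,\epsilon)$ is therefore bounded for each small $\epsilon$, and the convergence is uniform.

Apply this to $\varphi_i/(1+|\varphi_i|)$, where $\varphi_i=\partial\varphi/\partial\gamma_i$. Near almost every point, $\varphi_i$ converges uniformly as a function with values in $[-\infty,\infty]$. Its limit cannot be infinite on an open set, because $\varphi$ would then be unbounded on a ball where it converges uniformly. So the limit is finite near almost every point, which gives convergence in $C^1$. $\blacksquare$

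\medskip
For nonzero germs of definable functions at $+\infty$ write $g\succ h$ if $h/g\to0$. Call $g$ and $h$ \emph{separated} if $g\succ h$ or $h\succ g$. Put $\mu(g)=\lim y^{-1}\ln|g(y)|$. The next lemma uses the usual calculus of Hardy fields, see Rosenlicht (1983).

\begin{lemma}
Let $g_1,\dots,g_r$ be pairwise separated, with finite $\mu(g_i)$. Then $g_i^{(m)}/g_i\to\mu(g_i)^m$, and the Wronskian satisfies $\mu(W(g_1,\dots,g_r))=\sum\mu(g_i)$. If $g_1,\dots,g_{r-1},h$ is another such system and $h/g_r$ tends to $0$ or $1$, then $W(g_1,\dots,g_{r-1},h)/W(g_1,\dots,g_r)$ has the same limit.
\end{lemma}
\textbf{Proof.} All the limits below exist by definability. If $\mu(g)$ is finite, L'Hospital's rule gives $g'/g\to\mu(g)$. The derivative of a convergent definable function tends to zero, so $g^{(m)}/g\to\mu(g)^m$ by induction. If in addition $g$ is separated from $1$, then $g'/g$ is bounded and not integrable, whence $\mu(g')=\mu(g)$. If both $g$ and $h$ are separated from $1$ and $h/g$ tends to $0$ or $1$, then $h'/g'$ has the same limit, again by L'Hospital's rule. Hence the functions $(g_i/g_1)'$, $i\ge2$, are pairwise separated and have the exponents $\mu(g_i)-\mu(g_1)$. Both claims on Wronskians follow by induction from
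\[
W(g_1,\dots,g_r)=g_1^r\,W\big((g_2/g_1)',\dots,(g_r/g_1)'\big).\qquad\blacksquare
\]

Fix $\gamma$. If two scores are not separated, subtracting a multiple of one from the other lowers its order. By this elimination and A3 there is a basis $\nu_1,\dots,\nu_d$ of $\mathbb R^d$ whose scores $\psi_j=\nu_j\cdot\nabla S$ satisfy $\psi_1\succ\dots\succ\psi_d$. Take any such basis and define $p_j$ and $W_j$ from it. The spaces $E_r=\operatorname{span}(\nu_{r+1},\dots,\nu_d)$ do not depend on this choice. Put
\[
J_0=S+\ln S',\qquad J_m=S^{(m)}\quad(m\ge1),
\]
so that $J_0(a_n,\gamma)=L$.

\begin{lemma}
For large $y$ the vectors $\nabla J_0,\dots,\nabla J_{d-1}$ are linearly independent. Let $e_1,\dots,e_d$ be their Gram--Schmidt orthonormalization, $e_j^\infty=\lim_{y\to\infty}e_j$, and
\[
w_j=(S')^{1-j}\,\nabla J_{j-1}\cdot e_j,\qquad D_r=\operatorname{span}(e_{r+1},\dots,e_d).
\]
Then $D_r\to E_r$. The coefficient $\alpha_j$ of $\nu_j$ in $e_j^\infty$ is nonzero, and
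\begin{gather}
w_j\sim|\alpha_j|\,(S')^{1-j}\,|W_j/W_{j-1}|=S^{p_j-j+1+o(1)},\label{w}\\
(S')^{-m}\,\nabla J_m\cdot e_i=o(w_i)\quad\text{for }m\ge i.\label{off}
\end{gather}
\end{lemma}
\textbf{Proof.} By Lemma 2, $S'\sim\tau S$ and $\nabla J_m\cdot\nu_i=O(\psi_i)$. Consider the minors of order $r$ in the first $r$ rows of the matrix $(\nabla J_m\cdot\nu_i)$. Since $\nabla J_0=\nabla S+\nabla S'/S'$, for $r\ge2$ they are Wronskians of the $\psi_i$, and for $r=1$ they are asymptotic to the $\psi_i$. Replacing one column at a time and using Lemma 2, we see that all but the leading minor are $o(W_r)$. In terms of the dual basis,
\begin{equation}\label{wedge}
\nabla J_0\wedge\dots\wedge\nabla J_{r-1}=W_r\,\big(\nu_1^*\wedge\dots\wedge\nu_r^*+o(1)\big),\qquad |W_r|=S^{p_1+\dots+p_r+o(1)}.
\end{equation}
This gives the independence and $D_r\to E_r$. Hence $e_j^\infty\in E_{j-1}\setminus E_j$ and $\alpha_j\ne0$. Evaluating (\ref{wedge}) on $e_1,\dots,e_r$ gives $\prod_{j\le r}(S')^{j-1}w_j\sim W_r\prod_{j\le r}\alpha_j$, which is (\ref{w}). Finally, $|\nabla J_m\cdot e_i|$ is at most the distance from $\nabla J_m$ to the span of $\nabla J_0,\dots,\nabla J_{i-2}$. This distance equals
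\[
\frac{|\nabla J_0\wedge\dots\wedge\nabla J_{i-2}\wedge\nabla J_m|}{|\nabla J_0\wedge\dots\wedge\nabla J_{i-2}|}=O\left(\frac{|\psi_1\cdots\psi_i|}{|W_{i-1}|}\right)\le S^{p_i+o(1)}.
\]
Comparison with (\ref{w}) proves (\ref{off}). $\blacksquare$

\medskip
We now choose the neighbourhood and the coordinates. The functions $e_j$ and $w_j$ are definable in $(y,\gamma)$. Also $a_n(\gamma)$ and $\omega_j(\gamma)=w_j(a_n(\gamma),\gamma)$ are definable functions of $(L,\gamma)$. Given $\gamma^0$, put $q=1+\max(0,d-1-p_d(\gamma^0))$ and fix an integer $N\ge\max(d,q+3)$. There are only countably many possible $N$. So by Lemmas 1--3 almost every $\gamma^0$ is the centre of a cube $U_0$ on which the following holds uniformly as $y,L\to\infty$. From now on $C$ denotes constants.
\begin{enumerate}
\item[\bf P1] The functions $y^{-1}\ln S$, $S'/S$ and $S''/S'$ converge in $C^1$ to $\tau$, and $|\tau/\tau(\gamma^0)-1|\le0.1$. In particular $a_n\sim\tau^{-1}\ln L$, $S'(a_n,\gamma)\sim\tau L$ and $|\nabla S|\le CyS$. Moreover, $|\nabla S^{(N)}|\le C|\nabla S|$.
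\item[\bf P2] We have $|(\ln w_j)'|\le C$, $w_{j+1}/w_j\to0$ and $\omega_d\ge L^{-q}$. Relation (\ref{off}) holds for $m<N$.
\item[\bf P3] The vector fields $e_j(y,\cdot)$ and $e_j(a_n(\cdot),\cdot)$ converge in $C^1$ to $e_j^\infty$.
\item[\bf P4] Each of the functions $\partial\omega_j/\partial\gamma_i$ and $\partial^2(1/\omega_d)/\partial\gamma_i^2$ has a sign which depends neither on $\gamma$ nor on large $L$.
\end{enumerate}

For small $\vartheta\in\mathbb R^d$ define $\Phi_y(\vartheta)$ as follows. Start at $\gamma^0$, follow the field $e_1(y,\cdot)$ for time $\vartheta_1$, then the field $e_2(y,\cdot)$ for time $\vartheta_2$, and so on up to $e_d$. Define $\Psi_n$ in the same way from the fields $e_j(a_n(\cdot),\cdot)$, and $\Phi$ from the fields $e_j^\infty$. By P3, $\Phi_y$ and $\Psi_n$ converge to $\Phi$ in $C^1$. The derivative of $\Phi$ at $0$ is an orthogonal matrix. Choose a cube $Q$ centred at $0$ on which, for large $y$ and $n$, the derivatives of all three maps differ from this matrix by at most $1/2$ in operator norm. They are then uniformly bi-Lipschitz charts with images in $U_0$, and the images contain a fixed ball of radius $4\delta_0$ around $\gamma^0$. Let $U$ be the image under $\Phi$ of a smaller concentric open cube, chosen so that $U$ lies within distance $\delta_0$ of $\gamma^0$. Put $\theta=\Phi^{-1}$. Then $\Phi_y^{-1}\to\theta$ uniformly on $U$.

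The flow of $e_j(y,\cdot)$ preserves $J_0,\dots,J_{j-2}$. Hence $J_{r-1}(y,\Phi_y(\vartheta))$ depends only on $\vartheta_1,\dots,\vartheta_r$. The Jacobian of $(J_0,\dots,J_{d-1})\circ\Phi_y$ is triangular and nonsingular, so this function is strictly monotone in $\vartheta_r$. We obtain one more property.
\begin{enumerate}
\item[\bf P5] For each $r$, the map $(J_0,\dots,J_{r-1})\circ\Phi_y$ is an injective function of $(\vartheta_1,\dots,\vartheta_r)$ with nonsingular Jacobian. The vectors $\partial\Phi_y/\partial\vartheta_j$, $j>r$, span $D_r$.
\end{enumerate}

In the next two lemmas $\gamma\in U$ may depend on $n$. Put $y=a_n(\gamma)$ and $\lambda=S'(y,\gamma)$. For another parameter $\gamma'$ and $0\le m<N$ let
\begin{gather*}
h(s)=S(y+s/\lambda,\gamma')-S(y+s/\lambda,\gamma),\qquad v_m=h^{(m)}(0),\qquad u=u(\gamma')=\sqrt k\,v,\\
z_m=z_m(\gamma')=\lambda^{-m}\big(J_m(y,\gamma')-J_m(y,\gamma)\big),\qquad z^r=(z_0,\dots,z_{r-1}).
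\end{gather*}
Thus
\begin{equation}\label{zv}
z_0=v_0+\ln(1+v_1),\qquad z_m=v_m\quad(m\ge1).
\end{equation}

\begin{lemma}
There are $C$ and $\epsilon_n\to0$ such that the following holds for large $n$ and all $\gamma\in U$.

(a) Let $1\le r\le d$, and let $\omega_r\ge\omega$ on the ball of radius $\delta\le\delta_0$ around $\gamma$. For every $\zeta\in\mathbb R^r$ with $|\zeta|<\min(1/2,\delta\omega/C)$ there is a point $\gamma_\zeta$ such that
\[
z^r(\gamma_\zeta)=\zeta,\qquad|\gamma_\zeta-\gamma|\le C|\zeta|/\omega,\qquad|z_m(\gamma_\zeta)|\le\epsilon_n|\zeta|\quad(r\le m<N).
\]
Every $\gamma'\in U$ with $z^r(\gamma')=\zeta$ has the same first $r$ coordinates as $\gamma_\zeta$ in the chart $\Phi_y$.

(b) Let $0\le r<d$. Consider a path of length $l$ in $U_0$ which is tangent to $D_r(y,\cdot)$ and starts at a point with $|z_0|\le1/2$. If $\omega_{r+1}\le\omega$ on the path and $Cl\omega<1/2$, then $z$ changes along it by at most $Cl\omega$.

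(c) For all $\gamma'\in U$ and $s\ge-1$ we have $|h^{(N)}(s)|\le\epsilon_n|v|e^{s/10}$.
\end{lemma}
\textbf{Proof.} Consider a point $\gamma'\in U_0$ with $|z_0|\le1$, that is, $|J_0(y,\gamma')-L|\le1$. Since $J_0'\to\infty$ uniformly, $a_n(\gamma')-y\to0$. By P1 and P2, $w_j(y,\gamma')\sim\omega_j(\gamma')$, and $1+z_1=S'(y,\gamma')/\lambda$ is bounded away from $0$ and $\infty$. By the definition of $w_j$ and by (\ref{off}), for any vector $\nu$,
\begin{equation}\label{diag}
\nabla z_m\cdot\nu=(1+z_1)^m\,\omega_{m+1}\,\nu\cdot e_{m+1}+o\Big(\sum_{i\le m+1}\omega_i|\nu\cdot e_i|\Big).
\end{equation}
Here $e_i=e_i(y,\gamma')$, $\omega_i=\omega_i(\gamma')$, and terms with index above $d$ are omitted. So $|\nabla z^r\cdot\nu|$ has the exact order of $\sum_{i\le r}\omega_i|\nu\cdot e_i|$. As the $\omega_i$ decrease in $i$,
\begin{equation}\label{two}
\omega_r\operatorname{dist}(\nu,D_r)\le C|\nabla z^r\cdot\nu|,\qquad
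|\nabla z_m\cdot\nu|\le o(1)|\nabla z^r\cdot\nu|+C\omega_{r+1}|\nu|\quad(m\ge r),
\end{equation}
where $\omega_{d+1}=0$.

(a) In the chart $\Phi_y$, keep the last $d-r$ coordinates of $\gamma$ fixed and move the first $r$ so that $z^r=t\zeta$, with $t$ increasing from $0$. This is locally possible by P5. The velocity $\nu$ satisfies $\operatorname{dist}(\nu,D_r)\ge|\nu|/3$, by P5 and the bound on the derivative of $\Phi_y$. So (\ref{two}) gives $|\nu|\le C|\zeta|/\omega_r$. The path therefore stays in the ball and continues up to $t=1$. Let $\gamma_\zeta$ be its endpoint. The second inequality in (\ref{two}) and $\omega_{r+1}/\omega_r\to0$ give the bound on $z_m$. The last claim is the injectivity in P5.

(b) Here $\nabla z^r\cdot\nu=0$. Integrate the second inequality in (\ref{two}) as long as $|z_0|\le1$. The resulting bound shows that $|z_0|$ never reaches $1$.

(c) First, $|\gamma'-\gamma|\le CL^q|v|$. If $L^q|v|$ is smaller than a suitable constant, this follows from (\ref{zv}) and from (a) with $r=d$, $\delta=\delta_0$, $\omega=L^{-q}$. Otherwise it holds because $U$ is bounded. Next, by P1, $|\nabla S^{(N)}(t,\cdot)|\le\exp(1.2\,\tau(\gamma^0)t)$ on $U_0$ for large $t$, and $\exp(1.2\,\tau(\gamma^0)y)\le L^2$. The mean value theorem gives
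\[
|h^{(N)}(s)|\le CL^{2-N}e^{s/10}|\gamma'-\gamma|\le CL^{-1}|v|e^{s/10}.\qquad\blacksquare
\]

Let $\Pi_r$ be the Pascal matrix $\big(\binom{i+j}{i}\big)_{0\le i,j<r}$. It is the Gram matrix of the functions $s^j/j!$ for the weight $e^{-s}$ on $(0,\infty)$. It is also the product of the unit triangular matrix $\big(\binom ij\big)$ and its transpose, so $\det\Pi_r=1$. Put $R_n(\gamma')=\mathcal L_n(\gamma')/\mathcal L_n(\gamma)$.

\begin{lemma}
Under $\gamma$ there are random vectors $\xi_n\xrightarrow{d}\mathcal N(0,\Pi_N)$ such that, for every $M$,
\begin{equation}\label{lan}
\sup_{\gamma'\in U,\ |u|\le M}\Big|\ln R_n(\gamma')-u\cdot\xi_n+\tfrac12u^{T}\Pi_Nu\Big|\xrightarrow{P}0.
\end{equation}
Moreover,
\begin{equation}\label{far}
\lim_{M\to\infty}\liminf_{n\to\infty}P_\gamma\big(\ln R_n(\gamma')\le-|u|\text{ for all }\gamma'\in U\text{ with }|u|\ge M\big)=1.
\end{equation}
\end{lemma}
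\textbf{Proof.} On $[-1,\infty)$ the variable $\lambda(Y_1-y)$ has the density $(k/n)\pi(s)$, where
\[
\pi(s)=\exp\{S(y,\gamma)-S(y+s/\lambda,\gamma)\}.
\]
By P1, $0\le S''\le CS'$. Hence $\pi(s)\le e^{-s}$, $\pi(s)\to e^{-s}$, and $(\ln\pi)'\le-1$ for $s\ge0$. Put $s_i=\lambda(Y_{(n-i)}-y)$. By the central limit theorem for intermediate uniform order statistics, $s_k>-1$ with probability tending to one, and
\[
\int_{s_k}^\infty\pi=1+\eta/\sqrt k,\qquad\eta\xrightarrow{d}\mathcal N(0,1),\qquad s_k\xrightarrow{P}0.
\]
Given $s_k$, the points $s_0,\dots,s_{k-1}$ form an ordered independent sample with density proportional to $\pi$ on $(s_k,\infty)$ (de Haan and Ferreira (2006), Lemma 3.4.1). Let $\mathbb E$ be the mean under this density, and let $\mathbb G\varphi=k^{-1/2}\sum_{i<k}(\varphi(s_i)-\mathbb E\varphi)$. Define $\xi_{n,j}=\eta-\mathbb G(s^j/j!)$. By Lyapunov's theorem, applied conditionally on $s_k$, the vector of the $\mathbb G(s^j/j!)$ is asymptotically normal and independent of $\eta$, with covariances $\binom{i+j}{i}-1$. Thus $\xi_n\xrightarrow{d}\mathcal N(0,\Pi_N)$.

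The log-likelihood ratio is
\[
\ln R_n=-\sum_{i=0}^kh(s_i)+(n-k-1)\ln\frac{1-\frac kn\int_{s_k}^\infty\pi e^{-h}}{1-\frac kn\int_{s_k}^\infty\pi}.
\]
Let $\Lambda(h)$ be the same expression with both integrals stopped at $s^*=2\ln k$. It is a concave functional of $h$, equal to $-\infty$ if the numerator is not positive, and $\Lambda(0)=0$. Since $\int_{s^*}^\infty\pi\le k^{-2}$, we have $\ln R_n\le\Lambda(h)+C/k$ for all $\gamma'$.

Now let $h$ be any function which satisfies the bound of Lemma 4(c) and has $|u|\le M$. Write $P_u(s)=\sum_{j<N}u_js^j/j!$. By Taylor's formula,
\[
\sqrt k\,h=P_u+\rho,\qquad|\rho(s)|+|\rho'(s)|\le C\epsilon_nMe^{s/10}.
\]
In particular, $h$ and $h'$ tend to zero uniformly on $[-1,s^*]$. Expanding the exponential, we get uniformly in $h$
\[
k\int_{s_k}^{s^*}\pi\,(1-e^{-h})=(k+\eta\sqrt k)\,\mathbb Eh-\tfrac12u^T\Pi_Nu+o_P(1).
\]
This quantity is $O_P(\sqrt k)$, and $(n-k-1)/(n-k\int_{s_k}^{s^*}\pi)=1+O_P(\sqrt k/n)$. Therefore it differs from the logarithmic term of $\Lambda(h)$ by $O_P(k/n)$. Consequently
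\[
\Lambda(h)=-\mathbb G(P_u+\rho)+\eta\,\mathbb E(P_u+\rho)-\tfrac12u^T\Pi_Nu+o_P(1).
\]
Here $\mathbb E\rho\to0$ and $\mathbb E(s^j/j!)\to1$ in probability. Integration by parts gives
\[
|\mathbb G\rho|\le C\epsilon_nM\int_{s_k}^\infty e^{s/10}\,|\mathbb G1_{(s,\infty)}|\,ds.
\]
The integral does not depend on $h$. It is $O_P(1)$, because the conditional variance of $\mathbb G1_{(s,\infty)}$ is at most $Ce^{-s}$ when $|s_k|\le1$. Thus (\ref{lan}) holds for $\Lambda(h)$, uniformly over all such $h$.

If $h$ comes from a parameter $\gamma'$ with $|u|\le M$, then $\pi e^{-h}$ is log-concave by P1. At $s^*$ it is at most $2k^{-2}$ and its logarithmic derivative is at most $-1/2$. So $\int_{s^*}^\infty\pi e^{-h}\le4k^{-2}$ and $|\ln R_n-\Lambda(h)|\le C/k$. This proves (\ref{lan}).

For (\ref{far}) we use the standard concavity argument, see Hjort and Pollard (1993). If $|u|\ge M$, then $h^*=Mh/|u|$ also satisfies the bound of Lemma 4(c), since that bound is homogeneous. Hence $\Lambda(h^*)\le M|\xi_n|-c_0M^2+o_P(1)$ uniformly, where $c_0>0$ depends only on $N$. For large $M$ the right side is below $-2M$ with probability close to one. By concavity, on this event $\Lambda(h)\le(|u|/M)\Lambda(h^*)\le-2|u|$. $\blacksquare$

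\section{Proofs}

\textbf{The proof of Theorem 1.}

Take $U$ and $\theta$ from Section 3. Letting $y\to\infty$ in P5 and using P3 and Lemma 3, we find that the vectors $\partial\Phi/\partial\vartheta_j$, $j>r$, span $E_r$. So the coordinates $\theta$ are canonical, and we may take $\nu_j=\partial\Phi/\partial\vartheta_j$ in Lemma 3. If the original coordinates are canonical, then the $e_j^\infty$ are the coordinate vectors up to sign, and $\theta$ differs from $\gamma$ only by signs and a shift. Since $S(a_n,\gamma)\sim L$, relation (\ref{w}) gives at every point of $U$
\begin{equation}\label{Kw}
K_j\sim\alpha_j^2/\omega_j^2=L^{2(j-1-p_j)+o(1)}.
\end{equation}
By P1, $K_1^{-1/2}=|\psi_1(a_n)|\le CL\ln L$.

For the last relation in (\ref{gap}) let $\varphi=W(\psi_1,\dots,\psi_{j-1},\psi_{j+1})/W_j$. By Lemma 2, $\varphi\to0$. The limit of $y\varphi'$ exists, so it must be zero. Jacobi's identity for Wronskians reads $\varphi'=W_{j+1}W_{j-1}/W_j^2$. Hence
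\[
\sqrt{K_j/K_{j+1}}=\frac{|\varphi'(a_n)|}{S'(a_n,\gamma)}=o\left(\frac1{L\ln L}\right).
\]
The construction does not involve $k_n$. It remains to prove Theorems 2 and 3 for this $U$. $\blacksquare$

\medskip\noindent
\textbf{The proof of Theorem 2.}

By P4, $\omega_j$ is monotone in each $\gamma_i$, in a direction which does not depend on $n$. Thus near any point of $V$ it lies between its values at two fixed points of $V$. Suppose that $k/K_j$ tends to infinity, tends to zero, or is bounded along a given subsequence, at every point of $V$. By (\ref{Kw}), $k\omega_j^2$ then does the same uniformly on compact subsets of $V$. We use this without further mention.

\emph{Part (ii).} Pass to the subsequence, and identify points of $V$ with their coordinates $\theta$. Let $\vartheta,\vartheta'\in V$ have the same first $r$ coordinates. Put $\gamma_n=\Psi_n(\vartheta)$ and $\gamma_n'=\Psi_n(\vartheta')$. The image of the segment $[\vartheta,\vartheta']$ under $\Psi_n$ joins these points, has bounded length, and for large $n$ lies in a fixed compact subset of $V$.

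This path is tangent to $D_r(y,\cdot)$ with $y=a_n(\gamma_n)$. For $r=0$ there is nothing to check. For $r\ge1$, note that $\nabla a_n$ is parallel to $\nabla J_0$. So the flows of $e_j(a_n(\cdot),\cdot)$, $j>r$, preserve $a_n$, and hence also the values of $J_0,\dots,J_{r-1}$ at $a_n$. All these functions are therefore constant on the path.

By Lemma 4(b) with base point $\gamma_n$ and by (\ref{zv}), $u(\gamma_n')$ is bounded. By (\ref{lan}), every limit law of $\ln R_n(\gamma'_n)$ has the form $\mathcal N(-\sigma^2/2,\sigma^2)$. Le Cam's first lemma shows that the laws of the data under $\gamma_n$ and $\gamma_n'$ are mutually contiguous.

Let $T_n$ be consistent for $g$ on $A$, and put $g=0$ outside $A$. Write $\|t\|=\min(1,|t|)$ and $\beta_n(\gamma)=1_A(\gamma)E_\gamma\|T_n-g(\gamma)\|$. Then
\[
\int_AE_{\Psi_n(\vartheta)}\|T_n-g(\vartheta)\|\,d\vartheta\le\int_A\Big(\beta_n\circ\Psi_n+|1_A\circ\Psi_n-1_A|+\|g\circ\Psi_n-g\|\Big)d\vartheta .
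\]
Under our identification $\Psi_n$ tends to the identity in $C^1$. The first term on the right tends to zero by a change of variables and dominated convergence. The other two tend to zero because $\varphi\circ\Psi_n\to\varphi$ in measure for every measurable $\varphi$, by Lusin's theorem. So, along a further subsequence, $T_n\to g(\vartheta)$ in probability under $\Psi_n(\vartheta)$ for almost every $\vartheta\in A$. If two such points have the same first $r$ coordinates, contiguity gives $g(\vartheta)=g(\vartheta')$. This proves (ii).

\emph{Part (i).} Clearly (c) implies (a). Suppose that (b) fails at some $\gamma\in V$. Then $k\omega_r^2(\gamma)$ is bounded along a subsequence. By P4, $\gamma$ is a vertex of a small open cube in $V$ on which $\omega_r\le\omega_r(\gamma)$. Apply (ii), with $r-1$ in place of $r$, to a box inside this cube. If (a) held, $\theta_r$ would be almost everywhere on that box a function of $\theta^{r-1}$, contrary to Fubini's theorem. So (a) implies (b).

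Assume (b). Let the base points $\gamma_n$ stay in a compact subset of $V$. If $u(\gamma'_n)$ is bounded, then $z^r(\gamma'_n)=O(k^{-1/2})$. Apply Lemma 4(a) with a small fixed $\delta$ and $\sqrt k\,\omega\to\infty$, and recall that $\Phi_y^{-1}\to\theta$ uniformly. We obtain, for $\gamma_n'\in U$,
\begin{equation}\label{ident}
u(\gamma'_n)=O(1)\quad\Longrightarrow\quad\theta^r(\gamma'_n)-\theta^r(\gamma_n)\to0.
\end{equation}
Under a fixed $\gamma\in V$ we have $\ln R_n(\hat\gamma_n)\ge-o_P(1)$. So $u(\hat\gamma_n)=O_P(1)$ by (\ref{far}), and (\ref{ident}) gives (c).

\emph{Part (iii).} The functions $\sigma_n=1/(\sqrt k\,\omega_d)$ tend to zero uniformly on compact subsets of $V$. By P4 they are convex or concave in each $\gamma_i$. Hence their gradients also tend to zero uniformly on compact sets. It follows that $\omega_d(\gamma')/\omega_d(\gamma)\to1$ uniformly for $|\gamma'-\gamma|=O(\sigma_n(\gamma))$.

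Let $\zeta\in\mathbb R^d$ and $|\zeta|=O(k^{-1/2})$. Lemma 4(a) then applies with $r=d$, $\omega=\omega_d(\gamma)/2$ and $\delta$ a large multiple of $\sigma_n(\gamma)$. By (\ref{diag}), the velocity $\nu$ of the path constructed there satisfies $\omega_i\,\nu\cdot e_i=\zeta_{i-1}+o(|\zeta|)$ for $i=1,\dots,d$. Since $\omega_d/\omega_i\to0$ for $i<d$, integration gives
\[
\omega_d(\gamma)\,(\gamma_\zeta-\gamma)=\zeta_{d-1}\,e_d^\infty(\gamma)+o(|\zeta|).
\]
We have $e_d^\infty=\alpha_d\nu_d$, and $\gamma_\zeta$ is the only point of $U$ with $z^d=\zeta$. By Lemma 4(a), (\ref{zv}) and (\ref{Kw}), uniformly for bounded $u=u(\gamma')$,
\begin{equation}\label{lin}
u_m=o(1)\quad(m\ge d),\qquad \varrho_n\,(\theta(\gamma')-\theta(\gamma))=(0,\dots,0,u_{d-1}\operatorname{sign}\alpha_d)+o(1).
\end{equation}
Also, the vectors $u(\gamma_\zeta)$ approximate every point of $\mathbb R^d\times\{0\}$, uniformly on bounded sets.

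Let $\xi_n^d$ consist of the first $d$ entries of $\xi_n$. By Lemma 5 and strict concavity of the quadratic in (\ref{lan}), the first $d$ entries of $u(\hat\gamma_n)$ equal $\Pi_d^{-1}\xi_n^d+o_P(1)$. They are asymptotically $\mathcal N(0,\Pi_d^{-1})$. The last diagonal entry of $\Pi_d^{-1}$ is $\det\Pi_{d-1}/\det\Pi_d=1$. So (\ref{lin}) gives the limit law.

By (\ref{lan}), the experiments indexed by $u\in\mathbb R^d$ are locally asymptotically normal with information $\Pi_d$. By (\ref{lin}), $\theta_d$ is a regular parameter in them, with derivative $\pm u_{d-1}$ at the rate $\varrho_n$. The local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) bounds the local maximal risk under a subconvex loss from below by the risk in the Gaussian limit, where the error is $\mathcal N(0,1)$. Applied to the loss $1\{|t|>x\}$, it gives the stated bound. $\blacksquare$

\medskip\noindent
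\textbf{The proof of Theorem 3.}

\emph{Part (i).} Take any sequence of true parameters $\gamma_n\in\Gamma_0$. The compact sets $\theta^r(\Gamma_0)$ and $\theta^r(\Gamma_1)$ are at a positive distance. So (\ref{ident}), which also holds along subsequences, gives $\inf_{\Gamma_1}|u|\to\infty$. By (\ref{far}), $\sup_{\Gamma_1}R_n\xrightarrow{P}0$, whereas $\sup_{\Gamma_0}R_n\ge1$. The same argument applies to $\gamma_n\in\Gamma_1$, and the first claim follows.

A consistent rule is a consistent estimator of $1_{\Gamma_1}$ on $\Gamma_0\cup\Gamma_1$. By Theorem 2(ii) this indicator would be almost everywhere a function of $\theta^r$. By Fubini's theorem this is impossible if the images of the two interiors meet.

\emph{Part (ii).} By (\ref{far}), the supremum may be restricted to $|u|\le M$, outside an event of arbitrarily small probability. Let $\gamma'\in B$ have $|u|\le M$, and put $\zeta=z^r(\gamma')$. Lemma 4(a) gives a point $\gamma_\zeta=\gamma+o(1)$ with $z_m(\gamma_\zeta)=o(k^{-1/2})$ for $m\ge r$. If $r=0$, take $\gamma_\zeta=\gamma$.

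In the chart $\Phi_y$ the points $\gamma_\zeta$ and $\gamma'$ have the same first $r$ coordinates. For $r=d$ they coincide. For $r<d$ join them by a segment in this chart. The resulting path has bounded length and is tangent to $D_r$ by P5. It lies within $o(1)$ of $B$, hence in a compact subset of $V$, where $\omega_{r+1}=o(k^{-1/2})$. By Lemma 4(b), $z_m(\gamma')=o(k^{-1/2})$ for $m\ge r$. So by (\ref{zv}) the vector $u(\gamma')$ is within $o(1)$ of $\mathbb R^r\times\{0\}$, uniformly in $\gamma'$.

Conversely, since $\gamma$ is interior to $B$, Lemma 4(a) and (\ref{zv}) show that the vectors $u(\gamma')$, $\gamma'\in B$, approximate every point of $\mathbb R^r\times\{0\}$, uniformly on bounded sets. Let $\xi_n^r$ consist of the first $r$ entries of $\xi_n$. By (\ref{lan}),
\[
2\sup_{B}\ln R_n=\max_{u\in\mathbb R^r}\big(2u\cdot\xi_n^r-u^T\Pi_ru\big)+o_P(1)=(\xi_n^r)^T\Pi_r^{-1}\xi_n^r+o_P(1)\xrightarrow{d}\chi_r^2.\qquad\blacksquare
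\]

\noindent
\textbf{The proof of Corollary 1.}

Countably many neighbourhoods $U$ from Theorem 1 cover $\Gamma$ up to a null set. By (\ref{gap}), $K_d/(L\ln L)^{2d-4}\to\infty$ on each of them. So along one subsequence $k/K_d\to0$ at every point of $U$. Let $A\subset U$ be the set on which a given estimator of $\gamma$ is consistent. By Theorem 2(ii), $\theta_d$ is almost everywhere on $A$ a function of $\theta^{d-1}$. By Fubini's theorem $A$ is null. $\blacksquare$

\section{References}
\begin{enumerate}
\item[\bf 1] Beirlant, J., Bouquiaux, C., Werker, B.J.M. (2006). Semiparametric lower bounds for tail index estimation. \emph{Journal of Statistical Planning and Inference} \textbf{136}, 705--729.
\item[\bf 2] Dey, A.K., Kundu, D. (2012). Discriminating between the Weibull and log-normal distributions for Type-II censored data. \emph{Statistics} \textbf{46}, 197--214.
\item[\bf 3] Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Annals of Statistics} \textbf{29}, 266--294.
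\item[\bf 4] van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures.} Cambridge University Press.
\item[\bf 5] van den Dries, L., Macintyre, A., Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. \emph{Annals of Mathematics} \textbf{140}, 183--205.
\item[\bf 6] Dumonceaux, R., Antle, C.E. (1973). Discrimination between the log-normal and the Weibull distributions. \emph{Technometrics} \textbf{15}, 923--926.
\item[\bf 7] Gupta, R.D., Kundu, D. (2003). Discriminating between Weibull and generalized exponential distributions. \emph{Computational Statistics and Data Analysis} \textbf{43}, 179--196.
\item[\bf 8] de Haan, L., Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction.} New York: Springer.
\item[\bf 9] Hjort, N.L., Jones, M.C. (1996). Locally parametric nonparametric density estimation. \emph{Annals of Statistics} \textbf{24}, 1619--1647.
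\item[\bf 10] Hjort, N.L., Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.
\item[\bf 11] Janssen, A., Marohn, F. (1994). On statistical information of extreme order statistics, local extreme value alternatives, and Poisson point processes. \emph{Journal of Multivariate Analysis} \textbf{48}, 1--30.
\item[\bf 12] Rodionov, I. (2016). Discrimination between close hypotheses about Weibull and log-Weibull type distributions by the higher order statistics. arXiv:1606.08628.
\item[\bf 13] Rodionov, I.V. (2022). On discrimination between classes of distribution tails. arXiv:2202.11619.
\item[\bf 14] Rodionov, I. (2023). Location- and scale-free procedures for distinguishing between distribution tail models. arXiv:2301.03894.
\item[\bf 15] Rosenlicht, M. (1983). Hardy fields. \emph{Journal of Mathematical Analysis and Applications} \textbf{93}, 297--311.
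\item[\bf 16] van der Vaart, A.W., Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes.} New York: Springer.
\item[\bf 17] Waterfall, J.J., Casey, F.P., Gutenkunst, R.N., Brown, K.S., Myers, C.R., Brouwer, P.W., Elser, V., Sethna, J.P. (2006). Sloppy-model universality class and the Vandermonde matrix. \emph{Physical Review Letters} \textbf{97}, 150601.
\end{enumerate}

\end{document}
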